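# Tensor Graphical Model without Normality: Computational Limit Experiment and Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edges of a tensor graphical model can be tested from a fixed number of tensors, because the other modes supply the replication. The calibration of such tests relies on normality: without it, the null variance involves a fourth cumulant. We determine exactly how much a polynomial-time procedure can learn about this cumulant. (i) Under the tensor PCA conjecture, a $K$-way tensor is worth only $3^{K-1}-3$ observations for this purpose, however large it is. This follows from a version of Le Cam's representation theorem for polynomial-time statistics, whose limit experiment is attained by an explicit quartic polynomial. For $K=3$ the theorem needs no conjecture and covers all statistics. (ii) For $K\ge4$, exhaustive search estimates the cumulant consistently from one tensor. (iii) When the covariances of the other modes are known, we construct an edge test that is valid without normality, and we find the detection boundary with its sharp constant. As the level $\alpha$ tends to zero, polynomial-time tests need a signal of order $\{\log(1/\alpha)\}^{3/4}$, whereas $\{\log(1/\alpha)\}^{1/2}$ suffices for exhaustive search when $K\ge4$.

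## 1 Introduction

Multiway arrays arise in neuroimaging, genomics and online advertising, and often only a few are observed. The tensor graphical model gives such an array a Kronecker product covariance and attaches a graph to the inverse of each factor. Lyu, Sun, Wang, Liu, Yang and Cheng [1] developed edge tests for normal data in which the number $n$ of tensors stays fixed. The underlying principle is that a $K$-way tensor of size $p\times d\times\cdots\times d$ contains $N=d^{K-1}$ fibers along its first mode, and each fiber acts as an observation.

This paper asks what remains of that principle when the data are not normal. The standardized partial correlation is still asymptotically normal, but its null variance is one plus a fourth cumulant. With $N$ independent fibers, one would estimate the cumulant and proceed. In a tensor, however, the fibers have been mixed along the other modes, and whitening undoes the mixing only up to a rotation of each mode. These unknown rotations are harmless under normality. Otherwise they hide the quantity needed to calibrate the test.

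The answer is governed by the number
$$\nu=3^{K-1}-3,$$
which equals $6$, $24$ and $78$ for $K=3,4,5$. Recall that the sample kurtosis of $N$ normal observations has asymptotic variance $24/N$. We give a rotation-invariant quartic polynomial that estimates the kurtosis from one tensor with asymptotic variance $24/\nu$. Our main theorem shows that, on a least favorable family, this polynomial and the sample covariance contain everything a polynomial-time procedure can use. In particular, the constant $24/\nu$ cannot be improved. For $K\ge4$ the theorem assumes the tensor PCA conjecture, and the obstruction is purely computational, since exhaustive search is consistent.

For edge testing, consider tests whose level $\alpha$ holds without normality, and evaluate their power on normal data. The smallest partial correlation detectable in polynomial time is $h/\sqrt N$, where, as $\alpha\to0$,
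$$h\sim\Big(\frac{32}{9\nu}\Big)^{1/4}\Big\{\frac{\log(1/\alpha)}{n}\Big\}^{3/4}.$$
For $K\ge4$, exhaustive search attains the normal-theory value $h\sim\{2\log(1/\alpha)/n\}^{1/2}$. Thus the partial correlation is easy to estimate, while a sharp $p$-value for it is hard to compute.

### 1.1 Related Work and Contribution

Edge tests under normality are given in [2, 3] for matrices and in [1] for tensors. Optimal estimation of tensor normal covariance factors is studied in [4, 5]. The sensitivity of normal-theory correlation tests to fourth cumulants is classical [6]. Our model is close to the tensor independent component model of [7], where the dimensions are fixed and $n\to\infty$.

For $K=3$, our quartic is essentially John's sphericity statistic, whose non-normal limit is found in [8]. For larger $K$, it is built from the orthogonal invariants studied in [9]. Computational gaps have been studied for independent component analysis [10], cumulant tensors of independent vectors [11], and tensor central limit theorems [12]. Those works do not treat inference from a bounded number of mixed tensors.

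Two papers are closest in method. Moitra and Wein [13] obtain the optimal error trade-off of efficient tests in the spiked Wigner model, under a strengthened low-degree conjecture. Nagda and Raghavendra [14] derive the optimal distinguishing advantage for planted clique from the ordinary planted clique conjecture. Our Lemma S.2 adapts their idea of combining noise with anti-concentration. The further step here is to accumulate that estimate over a growing number of spikes, which yields a likelihood ratio valid for every polynomial-time statistic. The result is a computational counterpart of the asymptotic representation theorem [15, Chapter 9]. We know of no earlier such theorem based on a qualitative hardness conjecture.

**Notation:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise inner product and norm. The space of symmetric $k$-tensors on $\mathbb R^p$ is $\mathrm{Sym}^k$, and $\mathcal K(w)=\langle\mathcal K,w^{\otimes4}\rangle$ for $\mathcal K\in\mathrm{Sym}^4$. The letters $G,G'$ denote independent standard normal arrays. Unless stated otherwise, $d\to\infty$ with $K$ and $n$ fixed.

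**Organization:** §2 introduces the model and the estimator. §3 gives the limit experiment and the computational gap. §4 treats edge tests, and §5 discusses limitations. All proofs are in the supplementary material.

## 2 Tensor Graphical Model without Normality

### 2.1 Preliminary

Fix $K\ge3$ and put $r=K-1$, so that $N=d^r$ and $\nu=3^r-3$. We identify a $p\times d\times\cdots\times d$ tensor with its mode-1 matricization $X\in\mathbb R^{p\times N}$. The columns are the fibers, indexed by $e\in[d]^r$. The rows are the slices, viewed as elements of $\mathbb R^N=(\mathbb R^d)^{\otimes r}$. Let $\mathbb U=\{U_1\otimes\cdots\otimes U_r:U_k\in O(d)\}$.

A *polynomial-time* statistic is computed by a randomized algorithm in $d^{O(1)}$ steps. The algorithm may use polynomially many constants depending on $d$. Real arithmetic, square roots, comparisons and standard normal draws have unit cost.

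A *random spike* is $E=u_1\otimes\cdots\otimes u_r$, with the $u_k$ independent and uniform on the unit sphere of $\mathbb R^d$.

**Conjecture 2.1 (Tensor PCA).** *Let $\delta>0$ and $0\le\lambda\le d^{r/4-\delta}$. For every polynomial-time test of $G$ against $G+\lambda E$, the sum of the two error probabilities has a positive lower limit.*

The problem was introduced in [16]. The conjecture is supported by low-degree bounds [17] and by reductions from hypergraphic planted clique [18, 19]. It excludes only tests that are almost always right, and it specifies no constants.

### 2.2 Statistical Model

Let $\mathcal Y$ have independent fibers $y_e$ with a common centered law $\mu_d$ and covariance $\Sigma_1\succ0$. We observe $n$ independent copies of
$$\mathcal T=\mathcal Y\times_2A_2\cdots\times_KA_K,$$
where the invertible matrices $A_k$ are unknown and common to all copies. The covariance of $\mathcal T$ is $\Sigma_K\otimes\cdots\otimes\Sigma_1$, with $\Sigma_k=A_kA_k^\top$ for $k\ge2$. A normal $\mu_d$ gives the model of [1].

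We treat $\Sigma_2,\dots,\Sigma_K$ as known. This strengthens our lower bounds and is an assumption in our upper bounds. After whitening, the data are
$$X_l=Y_lU^\top,\qquad l=1,\dots,n,$$
with $U\in\mathbb U$ unknown.

**Condition 2.2 (Moments).** *Uniformly over $w$ with $w^\top\Sigma_1w=1$, the variable $z=w^\top y_e$ satisfies*
$$\mathbb Ez^4=O(1),\qquad \mathbb Ez^8=o(N),\qquad \mathbb P(|z|>d^{1/40})=o(\sqrt d/N).$$

This covers every fixed law having all moments, and it permits rare outliers. The last bound is used only for exhaustive search.

**Condition 2.3 (Local Parameter).** *The dimension $p$ is fixed, $\sqrt N(\Sigma_1-I)\to H$, and the fourth cumulant tensor of $\mu_d$ tends to $\mathcal K$. We write $\theta=(H,\mathcal K)$.*

Any other limiting covariance reduces to $I$ by a linear change of variables.

### 2.3 Estimation

The set $\{1,2,3,4\}$ has three pairings. For an $r$-tuple $\pi$ of pairings, define $\delta_\pi\in(\mathbb R^N)^{\otimes4}$ as follows. Its entry at $(e^1,\dots,e^4)$ is one if $e^i_k=e^j_k$ for every $k$ and every $\{i,j\}\in\pi_k$, and zero otherwise. Call $\pi$ *constant* if $\pi_1=\cdots=\pi_r$. A constant tuple gives $\langle\delta_\pi,z^{\otimes4}\rangle=\|z\|^4$, which measures only scale. There are $\nu$ other tuples. Put
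$$W=\sum_{\pi\text{ nonconstant}}\delta_\pi-\beta\sum_{\pi\text{ constant}}\delta_\pi,\qquad \beta=\frac{(d+2)^r}{N+2}-1=O(1/d),$$
$$Q(z)=\frac{\langle W,z^{\otimes4}\rangle}{N\nu_d},\qquad \nu_d=\nu-3\beta .$$
Evaluating $Q$ takes $O(N^2)$ operations. From a tensor $X$ we compute $\Xi=(S,\widehat{\mathcal K})\in\mathrm{Sym}^2\times\mathrm{Sym}^4$, defined by
$$S=\sqrt N\,(XX^\top/N-I),\qquad \widehat{\mathcal K}(w)=Q(w^\top X).$$

## 3 Theory of Polynomial-Time Procedures

### 3.1 The Limit Experiment

Let $P_\theta$ be the law under which $S$ and $\widehat{\mathcal K}$ are independent and normal, with means $H$ and $\mathcal K$ and variances
$$\operatorname{Var}\langle A,S\rangle=2\|A\|^2+\langle\mathcal K,A\otimes A\rangle,\qquad \operatorname{Var}\langle\mathcal B,\widehat{\mathcal K}\rangle=\frac{24}{\nu}\|\mathcal B\|^2$$
for $A\in\mathrm{Sym}^2$ and $\mathcal B\in\mathrm{Sym}^4$. The *limit experiment* consists of $n$ independent draws from $P_\theta$.

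**Theorem 3.1.** *Under Conditions 2.2 and 2.3, for any sequence of rotations $U$, the statistic $\Xi$ converges in distribution to $P_\theta$. Moreover, $\mathbb E\{\widehat{\mathcal K}(w)-\mathcal K(w)\}^2\to24/\nu$ for every unit vector $w$.*

For the converse, let $\mathcal C$ be the cone of finite sums $\sum_aw_a^{\otimes4}$. It has nonempty interior in $\mathrm{Sym}^4$. For each $\mathcal K\in\mathcal C$, fix such a representation with nonzero $w_a$. Set $M=\lfloor d^{1/4}\rfloor$ and $\eta=(N/M)^{1/4}$, and take the fibers to be distributed as
$$y=g+\eta\sum_a\zeta_aw_a,\qquad g\sim\mathrm N\Big(0,\ I+\frac H{\sqrt N}-\frac{M\eta^2}{N}\sum_aw_aw_a^\top\Big).\tag{3.1}$$
Here $g$ and the $\zeta_a$ are independent, and $\zeta_a$ equals $\pm1$ with probability $M/(2N)$ each and is zero otherwise.

This law has covariance $I+H/\sqrt N$, fourth cumulant $(1-3M/N)\mathcal K$ and eighth moment $O(N/M)$. Outliers occur with probability $O(M/N)$. Hence Conditions 2.2 and 2.3 hold. Let $\mathbb P_{d,\theta}$ be the resulting law of the data when $U$ is Haar distributed on $\mathbb U$. The following is our main result.

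**Theorem 3.2.** *Let $T_d$ be a real-valued, possibly randomized statistic. If $K\ge4$, assume Conjecture 2.1 and that $T_d$ is polynomial-time. Every subsequence of dimensions has a further subsequence, and a Markov kernel $\mathsf M$ from the limit experiment to $[-\infty,\infty]$, such that*
$$\mathcal L(T_d\mid\mathbb P_{d,\theta})\ \Longrightarrow\ \mathsf MP_\theta^{\otimes n}\qquad\text{for all }\theta\in\mathrm{Sym}^2\times\mathcal C .$$

Thus every polynomial-time procedure is matched by a randomized rule in the limit experiment. Conversely, Theorem 3.1 realizes that experiment in polynomial time for all laws satisfying our conditions.

**Corollary 3.3.** *Let $p=1$ and write $\kappa$ for $\mathcal K$. Every $T_d$ covered by Theorem 3.2 satisfies*
$$\sup_{\kappa\ge0}\ \limsup_{d\to\infty}\ \mathbb E_{d,(0,\kappa)}(T_d-\kappa)^2\ \ge\ \frac{24}{n(3^{K-1}-3)} .$$
*The average of $Q(X_1),\dots,Q(X_n)$ attains equality.*

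**Remark 3.4.** A procedure can append independent standard normal slices by itself, so the lower bounds also hold when $p\asymp d$. The resulting precision factors are sparse and well conditioned. Assumptions of that kind therefore do not remove the obstruction.

### 3.2 Estimation by Exhaustive Search

**Theorem 3.5.** *Let $K\ge4$. There is an estimator $\widetilde{\mathcal K}$, based on one tensor, such that $\widetilde{\mathcal K}\to\mathcal K$ in probability under Conditions 2.2 and 2.3, for any sequence of rotations. This remains true if $X$ is perturbed by an arbitrary array of norm $o_P(N^{1/4})$.*

For example, take $H=0$ in (3.1) and compare $\mathcal K=(1,0)^{\otimes4}$ with $\mathcal K=(1,1)^{\otimes4}$. The two coordinates are independent in the first case and dependent in the second. Exhaustive search distinguishes the cases from one tensor. The two limit laws are mutually absolutely continuous, so under the conjecture no polynomial-time procedure does so consistently from any fixed number of tensors.

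### 3.3 Fixed Light-Tailed Laws

The laws (3.1) vary with $d$. The next result gives the same constant for a fixed law, unconditionally, within the class of low-degree polynomials.

**Theorem 3.6.** *Let $p=n=1$ and let $U$ be Haar distributed. Let $\mu$ be a fixed standardized law with a finite exponential moment of $|y|$ and fourth cumulant $\kappa\in(-2,2)$. If $D\le d^{1/(3r+40)}$, then*
$$\limsup_{d\to\infty}\ \sup_{\deg f\le D}\frac{\{\mathbb Ef(X)\}^2}{\mathbb Ef(G)^2}\ \le\ \frac{e^{\nu\kappa^2/24}}{\sqrt{1-\kappa^2/4}} .$$

The right side equals $\int(dP_{(0,\kappa)}/dP_0)^2\,dP_0$, the corresponding quantity in the limit experiment.

## 4 Tensor Inference

In this section $\Sigma_1$ is arbitrary and unknown, and $2\le p=o(\sqrt N)$. For $K\ge4$ this includes $p\asymp d$. Let $\varrho$ be the partial correlation of the first two variables given the rest. We test the absence of an edge, $[\Sigma_1^{-1}]_{1,2}=0$, which is the hypothesis $\varrho=0$.

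### 4.1 Construction of Test Statistic

The null variance cannot be estimated consistently in polynomial time. The test below therefore accounts for the error in its variance estimate.

**Algorithm 1 (Edge test without normality).**

1. Pool the $nN$ fibers and regress variables 1 and 2 on the others by least squares. Scale both residuals to have mean square one. Denote their slices in tensor $l$ by $R_{l1},R_{l2}\in\mathbb R^N$, and let $R_{l\pm}=(R_{l1}\pm R_{l2})/\sqrt2$.
2. Compute
$$\tau=\frac1{\sqrt{nN}}\sum_l\langle R_{l1},R_{l2}\rangle,\qquad \widehat u=\frac32+\frac1{4n}\sum_l\{Q(R_{l+})+Q(R_{l-})\}.$$
3. Output the $p$-value $e^{-\Psi}$, where
$$\Psi=\inf_{t>0}\Big\{\frac{\tau^2}{2t}+\frac{n\nu}6(t-\widehat u)_+^2\Big\}.$$

Call a test *valid at level $\alpha$* if its rejection probability has upper limit at most $\alpha$ whenever $\varrho=0$ and Condition 2.2 holds, for every sequence of rotations.

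**Theorem 4.1.** *For every $K\ge3$, $n\ge1$ and $\alpha\in(0,1)$, rejecting when $e^{-\Psi}\le\alpha$ is valid at level $\alpha$.*

The procedure needs no numerical bound on the kurtosis, and it applies to a single tensor.

### 4.2 Detection Boundary

A test *detects* $h>0$ if its power has lower limit at least $1/2$ along every sequence of **normal** laws with $\varrho=h/\sqrt N$. Let $h_{\rm all}(\alpha)$ be the infimum of the values detected by tests valid at level $\alpha$. Let $h_{\rm poly}(\alpha)$ be the same infimum over polynomial-time tests.

**Theorem 4.2.** *If $K\ge4$, assume Conjecture 2.1. As $\alpha\to0$,*
$$h_{\rm poly}(\alpha)=(1+o(1))\Big(\frac{32}{9\nu}\Big)^{1/4}\Big\{\frac{\log(1/\alpha)}n\Big\}^{3/4}.$$
*For $K=3$ the same formula holds for $h_{\rm all}$. For $K\ge4$ and $\alpha<1/2$, unconditionally, $h_{\rm all}(\alpha)=z_\alpha/\sqrt n$, where $z_\alpha$ is the upper $\alpha$-quantile of $\mathrm N(0,1)$.*

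For $K\ge4$, protection against non-normality therefore costs no power on normal data if computation is unlimited. In polynomial time, it inflates the required signal by a factor that diverges as the level decreases.

## 5 Discussion

The other modes of a tensor supply $N$ observations for a covariance. For the fourth cumulant, a polynomial-time procedure can extract the equivalent of only $3^{K-1}-3$. This number determines both the best estimate of kurtosis and the detection boundary for edges.

The results have three limitations. For $K\ge4$, the lower bound over all polynomial-time procedures is conditional. Its least favorable laws contain rare latent outliers, and for fixed light-tailed laws we prove only the low-degree bound. Finally, the upper bounds use known $\Sigma_2,\dots,\Sigma_K$ and a level that is fixed as $d\to\infty$. Estimating these factors, and controlling the false discovery rate over a growing number of edges, are left open.

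## References

1. X. Lyu, W. W. Sun, Z. Wang, H. Liu, J. Yang and G. Cheng. Tensor graphical model: non-convex optimization and statistical inference. arXiv:1609.04522.
2. X. Chen and W. Liu. Graph estimation for matrix-variate Gaussian data. *Statist. Sinica*, 2019.
3. Y. Xia and L. Li. Hypothesis testing of matrix graph model with application to brain connectivity analysis. *Biometrics*, 2017.
4. C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
5. H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
6. R. Muirhead and C. Waternaux. Asymptotic distributions in canonical correlation analysis and other multivariate procedures for nonnormal populations. *Biometrika*, 1980.
7. J. Virta, B. Li, K. Nordhausen and H. Oja. Independent component analysis for tensor-valued data. *J. Multivariate Anal.*, 2017.
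8. Q. Wang and J. Yao. On the sphericity test with large-dimensional observations. arXiv:1303.4035.
9. D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. *FOCS*, 2024.
10. A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*, 2025.
11. R. Tang, Y. Han and A. R. Zhang. Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.
12. D. De and D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.
13. A. Moitra and A. Wein. Precise error rates for computationally efficient testing. *Ann. Statist.*, 2025.
14. A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. *FOCS*, 2025.
15. A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
16. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
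17. D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
18. A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.
19. M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
20. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
21. E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.
22. I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
23. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
24. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

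# Supplementary Material

Section S.1 proves the theorems, Section S.2 proves three key lemmas, and Section S.3 states the standard results used.

The Hermite tensors are defined by $e^{\langle t,z\rangle-\|t\|^2/2}=\sum_k\langle t^{\otimes k},\mathrm{He}_k(z)\rangle/k!$. Different degrees are orthogonal under the normal law, and $\mathbb E\langle A,\mathrm{He}_k(G)\rangle^2=k!\|A\|^2$ for symmetric $A$. If $A$ is also traceless, then $\langle A,\mathrm{He}_k(z)\rangle=\langle A,z^{\otimes k}\rangle$. For $E$ independent of $G$, the density of $G+\lambda E$ relative to $G$ has degree-$k$ component
$$L_k^E=\frac{\lambda^k}{k!}\langle\mathbb EE^{\otimes k},\mathrm{He}_k\rangle .$$

## S.1 Proof of Main Theorems

**Proof of Theorem 3.1:** The statistic $\Xi$ is invariant under $\mathbb U$, so take $U=I$. Let $z_e=w^\top y_e$ have variance $s^2$. Lemma S.1(b) gives
$$Q(z)=\frac1N\sum_e(z_e^4-6s^2z_e^2+3s^4)+\frac3{N\nu_d}\sum_{e\ne f}W_{eeff}(z_e^2-s^2)(z_f^2-s^2)+Q^\circ(z),\tag{S.1}$$
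where $Q^\circ$ collects the terms with four distinct indices.

The first term has mean equal to the fourth cumulant of $z_e$ and variance $o(1)$. The second is centered with variance $O(1/d)$. The third is centered and has the same variance as for normal entries. For normal entries, (S.1) shows that $Q^\circ=Q+o_{L^2}(1)$, so by Lemma S.1(a) this variance is $24s^8/\nu+o(1)$. This proves the second assertion. It also shows, under Condition 2.2 alone, that
$$\mathbb EQ(w^\top X)^2=O(1)\quad\text{uniformly over bounded }w^\top\Sigma_1w.\tag{S.2}$$

It remains to find the joint limit of $S$ and finitely many $Q^\circ(w^\top Y)$. These statistics are affine in each vector $(y_e,\,y_ey_e^\top-\Sigma_1)$. Replace those vectors, one at a time, by centered normal vectors with the same covariance.

The coefficient of $z_e$ in $Q^\circ$ is a multilinear cubic in the other variables. Its $L^2$ norm is $O(N^{-1/2})$, because $\sum_{f,g,h}W_{efgh}^2=\|W\|^2/N$. By Lemma S.4(b), its $L^4$ norm has the same order. For a test function with three bounded derivatives, Taylor's formula bounds the total replacement error by
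$$CN\cdot N^{-3/2}(1+\mathbb E\|y_e\|^6)=o(1),$$
since $\mathbb E\|y_e\|^6\le(\mathbb E\|y_e\|^4\,\mathbb E\|y_e\|^8)^{1/2}=o(\sqrt N)$.

After replacement, $S$ is normal with the required limiting mean and covariance, and $Q^\circ$ may be replaced by $Q$. The variables $Q(w^\top Y)$ lie in the fourth chaos, and their covariances tend to $24\langle w,w'\rangle^4/\nu$. By Lemma S.1(a,c), each nontrivial contraction of $W$ with itself has norm $o(N^2)$. Lemma S.4(c) completes the proof. ∎

**Proof of Theorem 3.2:** *Step 1: a likelihood identity suffices.* Stack the $n$ tensors along the first mode. The stacked fibers again have the form (3.1), with $H$ block diagonal and the $w_a$ copied into each block. Until the end of this proof, $H$, $\mathcal K$, $w_a$ and $\Xi$ refer to the stacked tensor. Put
$$H_t=H+\sum_at_aw_aw_a^\top,\qquad \Lambda_{\mathcal K}=\frac\nu{24}\Big(\langle\mathcal K,\widehat{\mathcal K}\rangle-\frac12\|\mathcal K\|^2\Big).$$
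For standard normal $t$, we have $\operatorname{Var}\langle A,H_t\rangle=\langle\mathcal K,A\otimes A\rangle$. The likelihood ratio of the limit law against $\theta=0$ is therefore
$$\ell_\theta(\Xi)=e^{\Lambda_{\mathcal K}}\ \mathbb E_t\exp\{\langle H_t,S\rangle/2-\|H_t\|^2/4\}.$$
This depends only on the $n$ diagonal blocks of $\Xi$. It factorizes as the likelihood ratio of the $n$-sample limit experiment.

Let $g(\Xi)=(1-\|\Xi\|^2/R^2)_+$. We claim that, for every $R$ and every uniformly bounded polynomial-time $f$,
$$\mathbb E_{d,\theta}[fg]-\mathbb E_{d,0}[fg\,\ell_\theta]\to0.\tag{S.3}$$
When $K=3$, $f$ need only be bounded and measurable.

To deduce the theorem, apply $t\mapsto t/(1+|t|)$ so that $|T_d|\le1$. Choose a subsequence along which $(T_d,\Xi)$ converges under $\mathbb P_{d,0}$, say to $(T,\Xi_\infty)$. Let $\mathsf M$ be the conditional law of $T$ given the diagonal blocks of $\Xi_\infty$. Apply (S.3) with $f=T_d^k$ and let $R\to\infty$, using the tightness in Theorem 3.1. This gives
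$$\mathbb E_{d,\theta}T_d^k\to\mathbb E[T^k\ell_\theta(\Xi_\infty)]\qquad\text{for all }k\text{ and }\theta.$$
Moments determine a law on $[-1,1]$, so the theorem follows.

*Step 2: conditioning on the outlier counts.* Let $M_a$ be the number of fibers with $\zeta_a\ne0$, and put $t_a=(M_a-M)/\sqrt M$. The vector $t$ is asymptotically standard normal. Condition on its value in a fixed bounded set. Except with probability $O(M^2/d)=o(1)$, no two outlier positions share a coordinate.

On this event, list the directions of the outliers, with repetitions, as $w_1,\dots,w_{j^*}$, where $j^*=O(M)$. Let $E_i$ be the tensor product of the $i$th columns of $r$ independent Haar matrices. For $0\le j\le j^*$ define
$$\Gamma_j=I+\frac{H_t}{\sqrt N}-\frac{\eta^2}N\sum_{i\le j}w_iw_i^\top,\qquad \mathcal K_j=\frac1M\sum_{i\le j}w_i^{\otimes4},$$
$$Z_j=\eta\sum_{i\le j}w_i\otimes E_i,\qquad X^{(j)}=Z_j+\Gamma_j^{1/2}G.\tag{S.4}$$
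Since $\eta^2(M_a-M)/N=t_a/\sqrt N$, the matrix $\Gamma_{j^*}$ is the normal covariance in (3.1). Haar invariance absorbs the positions and signs of the outliers. Hence the data have the conditional law of $X^{(j^*)}$. Also $\mathcal K_{j^*}\to\mathcal K$, and $X^{(0)}$ is normal with fiber covariance $I+H_t/\sqrt N$.

*Step 3: removing the outliers.* Put
$$F_j=fg\exp(\Lambda_{\mathcal K_{j^*}}-\Lambda_{\mathcal K_j}),\qquad D_j=\widehat{\mathcal K}(w_{j+1})-\mathcal K_j(w_{j+1}).$$
On the support of $g$, both $D_j$ and the exponent are bounded. The $F_j$ are thus uniformly bounded. For polynomial-time $f$, they can be evaluated to accuracy $1/d=o(1/M)$ in a common polynomial time. Expanding the exponential gives
$$F_j=F_{j+1}\Big(1+\frac{\nu D_j}{24M}\Big)+O(M^{-2}).$$
Lemma S.3 now yields $\mathbb EF_{j+1}(X^{(j+1)})=\mathbb EF_j(X^{(j)})+o(1/M)$, uniformly in $j$ and bounded $t$. Summing over $j$,
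$$\mathbb E(fg)(X^{(j^*)})=\mathbb E(fge^{\Lambda_{\mathcal K}})(X^{(0)})+o(1).$$

*Step 4: averaging over the counts.* The density of $X^{(0)}$ relative to $G$ is
$$\exp\{\langle H_t,S\rangle/2-\|H_t\|^2/4+o(1)\},$$
uniformly over bounded $S$ and $t$. The limiting expression is continuous in $(S,t)$ and at most $e^{\|S\|^2/4}$. Average over $t$, and then let the bounded set increase to the whole space. This proves (S.3). ∎

**Proof of Corollary 3.3:** By Theorem 3.2 and lower semicontinuity of squared loss, it suffices to bound the risk in the limit experiment. Its Fisher information for $\kappa$ is $n\{\nu/24+1/(2(2+\kappa)^2)\}$. Apply Lemma S.4(e) on $[R,2R]$ and let $R\to\infty$. Attainment follows from Theorem 3.1 and the unbiasedness in (S.1). ∎

**Proof of Theorem 3.5:** The values $\mathcal K(w)$ at finitely many unit vectors determine $\mathcal K$ linearly, so fix one such $w$. Let $b=d^{1/40}$. Let $\psi(t)=t^4$ for $|t|\le b^2$, and $\psi(t)=4b^6|t|-3b^8$ otherwise. For $V\in\mathbb U$, define
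$$f_V(z)=\frac1N\sum_e\psi((Vz)_e)-3,\qquad \|z\|_*=\max_{V\in\mathbb U}\Big\{\sum_{i\le\sqrt d}(Vz)_{(i,\dots,i)}^4\Big\}^{1/4}.$$
With $z=w^\top X$, the estimate of $\mathcal K(w)$ is
$$\max_Vf_V(z)+\min_Vf_V(z)+\|z\|_*^4/N .$$
It is invariant, so take $U=I$. The function $f_V$ is convex and $4b^6/\sqrt N$-Lipschitz, and $\|\cdot\|_*\le\|\cdot\|$. Perturbations of norm $o_P(N^{1/4})$ therefore do not affect the limits below.

Let $z_e^\bullet=z_e\mathbf 1\{|z_e|>2b\}$, and let $z^\circ$ be $z-z^\bullet$ minus its mean. Hölder's inequality and Condition 2.2 give
$$\|z-z^\circ-z^\bullet\|=o(1),\qquad \mathbb E(z_e^\bullet)^2=O\{(\sqrt d/N)^{1/2}\}.$$
Consequently $\mathcal K(w)=\kappa^\circ+\mathbb E(z_e^\bullet)^4+o(1)$, where $\kappa^\circ$ is the fourth cumulant of $z_e^\circ$.

*The bounded part.* The Lipschitz bound gives $\sup_V|f_V(z)-f_V(z^\circ)|=o_P(1)$. Each coordinate of $Vz^\circ$ is sub-Gaussian at scale $O(b)$, so uniformly in $V$,
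$$\mathbb Ef_V(z^\circ)=\kappa^\circ a(V)+o(1),\qquad a(V)=N^{-1}\sum_{e,f}V_{ef}^4\in[0,1].$$
Here $a(I)=1$, and the Haar mean of $a$ is $\{3/(d+2)\}^r\to0$.

By Lemma S.4(d), a deviation of $f_V(z^\circ)$ by $\epsilon$ has probability at most $C\exp(-c\epsilon^2N/b^{14})$. The group $\mathbb U$ has a $1/d$-net in operator norm with $\exp\{O(d^2\log d)\}$ points, and $f_V(z^\circ)$ is $O(b^7)$-Lipschitz in $V$. Since $N\ge d^3$, the deviations vanish uniformly. Thus $\max_Vf_V+\min_Vf_V=\kappa^\circ+o_P(1)$.

*The outliers.* With probability tending to one, there are at most $\sqrt d$ outliers and no two share a coordinate. Permute them onto the diagonal. The matrix with entries $\prod_k(V_k)_{ii'}$ has absolute row and column sums at most one, by Cauchy–Schwarz. It is therefore a contraction on $\ell_4$, and $\|z^\bullet\|_*^4=\sum_e(z_e^\bullet)^4$. By the eighth moment bound, this equals $N\mathbb E(z_e^\bullet)^4+o_P(N)$.

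Hoeffding's inequality and a net on each sphere bound the largest inner product of $z^\circ$ with a unit rank-one tensor by $O_P(b\sqrt d)$. Hence $\|z^\circ\|_*=O_P(bd^{5/8})=o_P(N^{1/4})$. Adding the two parts proves consistency. ∎

**Proof of Theorem 3.6:** The supremum equals $\sum_{k\le D}\|\Pi A_k\|^2/k!$, where $A_k=\mathbb E\,\mathrm{He}_k(Y)$ and $\Pi=\mathbb EU^{\otimes k}$. The cumulant expansion gives $A_k=\sum_\sigma\kappa_\sigma\delta_\sigma$. Here $\sigma$ runs over partitions of $[k]$ into blocks of size at least three, $\kappa_\sigma$ is the product of the corresponding cumulants, and $\delta_\sigma$ equates indices within blocks. The $j$th cumulant is at most $C^jj!$ in absolute value.

For odd $k$, $\Pi=0$. For even $k$, the first fundamental theorem for $O(d)$ shows that $\Pi$ projects onto the span of the $\delta_\pi$, where $\pi$ is an $r$-tuple of pairings of $[k]$. In one mode, their Gram matrix has diagonal $d^{k/2}$ and row sums $d(d+2)\cdots(d+k-2)$. Gershgorin's theorem gives, uniformly in $k\le D$,
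$$\|\Pi A_k\|^2\le(1+o(1))\sum_\pi\Big(\sum_\sigma|\kappa_\sigma|\prod_{j=1}^rd^{|\sigma\vee\pi_j|-k/4}\Big)^2,\tag{S.5}$$
where $|\sigma\vee\pi_j|$ counts the blocks of the join.

Each block of a join has even size $s\ge4$ and contributes the factor $d^{1-s/4}$. For $s\ge6$, this is at most $d^{-s/12}$. Call a block of $\sigma$ *good* if it has size four and is a union of pairs of every $\pi_j$. An element outside the good blocks belongs to a block of size at least six in some join. If there are $b$ such elements, the product in (S.5) is at most $d^{-b/12}$.

Let $g_k(\pi)$ be $|\kappa|^{k/4}$ times the number of partitions of $[k]$ into good blocks, and put $a_k=\sum_\pi g_k(\pi)^2/k!$. In (S.5), group the terms by the set of elements outside good blocks. There are at most $k^b$ such sets of size $b$. On each there are at most $b^{rb/2}$ tuples of pairings, and the total cumulant weight is at most $(Cb^2)^b$. The triangle inequality in $\ell_2$ gives
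$$\frac{\|\Pi A_k\|}{\sqrt{k!}}\le(1+o(1))\sum_{b=0}^k\epsilon_d^{\,b}\sqrt{a_{k-b}},\qquad \epsilon_d=CD^{3+r/4}d^{-1/12}\to0 .$$
By Young's convolution inequality, the upper limit in the theorem is at most $\sum_ka_k$.

If $g_k(\pi)\ne0$, the union of the pairings has $i$ components of size four and $2j$ of size two, with $k=4i+4j$. There are $k!\,\nu^i/\{24^ii!\,4^j(2j)!\}$ such tuples, and each admits $(2j-1)!!$ partitions into good blocks. Therefore
$$\sum_ka_k=\sum_i\frac{(\nu\kappa^2/24)^i}{i!}\sum_j\binom{2j}j\Big(\frac{\kappa^2}{16}\Big)^j=\frac{e^{\nu\kappa^2/24}}{\sqrt{1-\kappa^2/4}}.\qquad∎$$

**Proof of Theorem 4.1:** For later use, allow $\sqrt N\varrho\to h$. Change coordinates so that the first two variables are the standardized population residuals $\xi_1,\xi_2$ and the others are whitened. The algorithm is unchanged.

By the fourth moment bound, the sample covariance has Frobenius error $O_P(p/\sqrt N)=o_P(1)$, and the regression coefficients have norm $O_P(\sqrt{p/N})$. Regression therefore changes the Gram matrix of the first two variables by $O_P(p/N)=o_P(N^{-1/2})$.

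Let $w_\pm=(1,\pm1,0,\dots,0)/\sqrt2$. Then $R_{l\pm}=(w_\pm+\Delta_\pm)^\top X_l$ with $\|\Delta_\pm\|=O_P(\sqrt{p/N})$. By (S.2) and polarization, contracting $\widehat{\mathcal K}$ with $4-k$ copies of $w_\pm$ leaves a tensor of norm $O_P(p^{k/2})$. Hence
$$Q(R_{l\pm})-Q(w_\pm^\top X_l)=\sum_{k=1}^4O_P\{(p^2/N)^{k/2}\}=o_P(1).$$

Pass to a subsequence along which the fourth moments of $(\xi_1,\xi_2)$ converge, and put $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$. Theorem 3.1 gives
$$(\tau,\widehat u)\Longrightarrow\big(\sqrt n\,h+\sigma\gamma_1,\ u+\sqrt{3/(n\nu)}\,\gamma_2\big),\tag{S.6}$$
where $\gamma_1,\gamma_2$ are independent standard normals and
$$\sigma^2=\lim\mathbb E\xi_1^2\xi_2^2,\qquad u=\lim(\mathbb E\xi_+^4+\mathbb E\xi_-^4)/4\ge1/2.$$
Since $\xi_1\xi_2=(\xi_+^2-\xi_-^2)/2$, we have $\sigma^2\le u$.

The statistic $\Psi$ is a finite convex function of $(\tau,\widehat u)$ and is thus continuous. When $h=0$, choosing $t=u$ bounds its limit by $(\gamma_1^2+\gamma_2^2)/2$, which is standard exponential. The portmanteau theorem proves validity. ∎

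**Proof of Theorem 4.2:** Let $c_\nu=(9\nu/32)^{1/3}$. We use
$$\min_{v>0}\Big\{\frac{h^2}{2v}+\frac{\nu v^2}6\Big\}=c_\nu h^{4/3},\qquad\text{attained at }v=\Big(\frac{3h^2}{2\nu}\Big)^{1/3}.\tag{S.7}$$

*Upper bound.* Under a normal alternative, (S.6) shows that $\tau\ge\sqrt n\,h-C$ and $\widehat u\le C$ with limiting probability at least $3/4$, where $C$ does not depend on $h$. On this event, rescaling $t$ by $h^{2/3}$ gives $\Psi\ge(1-o(1))nc_\nu h^{4/3}$ as $h\to\infty$. Algorithm 1 thus attains the stated boundary.

*Lower bound.* By Remark 3.4, take $p=2$. Let $\theta_1$ have $H_{12}=h$, zero diagonal and $\mathcal K=0$. For $v\ge1$, let
$$\theta_0=(0,\mathcal K_v),\qquad \mathcal K_v=2v(w_+^{\otimes4}+w_-^{\otimes4}),\qquad \|\mathcal K_v\|^2=8v^2.$$
In (3.1), these give a normal alternative and a non-normal null. By Theorem 3.2, a valid test detecting $h$ yields a limit test with size at most $\alpha$ at $\theta_0$ and power at least $1/2$ at $\theta_1$.

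Under both laws, $S_{12}$ and $(S_{11}\pm S_{22})/2$ are independent. The variables $S_{12}$ and $(S_{11}+S_{22})/2$ have variance $1+v$ at $\theta_0$ and variance one at $\theta_1$. The third has the same law under both. The log-likelihood ratio of $\theta_1$ to $\theta_0$ is therefore at most
$$\sum_{l=1}^n\Big\{\log(1+v)+\frac{S_{l,12}^2}{2(1+v)}+\frac{\nu v^2}6-\frac\nu{24}\langle\mathcal K_v,\widehat{\mathcal K}_l\rangle\Big\}.$$
With probability at least $3/4$ under $\theta_1$, this is at most
$$B=n\{h^2/(2v)+\nu v^2/6\}+C(v+h/v).$$
Changing measure on this event gives $\alpha\ge e^{-B}/4$. Hence $h\to\infty$ as $\alpha\to0$. Choosing $v$ as in (S.7) yields
$$\log(1/\alpha)\le nc_\nu h^{4/3}+O(h^{2/3}),$$
which is the required bound. For $K=3$, the argument covers all tests.

*Unlimited computation.* Let $K\ge4$. The sample residual slices differ from the population residual slices by $O_P(\sqrt p)=o_P(N^{1/4})$ in norm. Applied to them, Theorem 3.5 makes $\widetilde\sigma^2=1+\widetilde{\mathcal K}_{1122}$ consistent for $\sigma^2$. By (S.6), rejecting when $\tau>z_\alpha\{\max(1,\widetilde\sigma^2)\}^{1/2}$ is valid and detects $z_\alpha/\sqrt n$. The normal likelihood expansion in Step 4 above and the Neyman–Pearson lemma exclude every smaller $h$. ∎

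## S.2 Proof of Key Lemmas

**Lemma S.1.** *The following statements hold.*

*(a) $W$ is symmetric, traceless and invariant under $\mathbb U$, and $\|W\|^2=(1+o(1))\nu N^2$.*

*(b) $W_{eeee}=\nu_d$, and $W_{eefg}=0$ for $f\ne g$. Moreover, $\sum_{f\ne e}W_{eeff}=-\nu_d$ and $\sum_{e\ne f}W_{eeff}^2=O(N^2/d)$.*

*(c) For $k=1,2,3$, the $N^k\times N^{4-k}$ flattening of $W$ has operator norm $o(N)$.*

*(d) Let $s=\sum_is_iE_i$ have $O(M)$ terms, with $|s_i|=O(\eta)$ and the factors of the $E_i$ orthonormal in each mode. Uniformly over bounded $\sigma$,*
$$Q(s+\sigma G)=N^{-1}\sum_is_i^4+Q(\sigma G)+o_{L^2}(1).$$

**Proof:** (a) Each $\delta_\pi$ is invariant, and permuting the four slots preserves constancy of $\pi$. Tracing two slots in the sum over all tuples gives $(d+2)^rI$. Doing so in the sum over constant tuples gives $(N+2)I$. The choice of $\beta$ therefore makes $W$ traceless. Also $\|\delta_\pi\|^2=N^2$, while $\langle\delta_\pi,\delta_{\pi'}\rangle\le N^2/d$ for $\pi\ne\pi'$.

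(b) If $\delta_\pi(e,e,f,g)\ne0$, then $f_k=g_k$ in every mode. The first three statements follow from this, the definition of $W$ and tracelessness. The entries of $W$ are bounded, and $W_{eeff}=-\beta$ unless $e$ and $f$ share a coordinate. Only $O(N^2/d)$ pairs do so.

(c) For $k=1,3$, the flattening of $\delta_\pi$ has norm $\sqrt N$. For $k=2$, it has norm $d^c$, where $c$ counts the modes in which slots 1 and 2 are paired. A nonconstant tuple has $c\le r-1$, and constant tuples have weight $O(1/d)$.

(d) Expand the quartic. By tracelessness, the term with $k$ copies of $s$ has $L^2$ norm at most $C\|W(s^{\otimes k},\cdot)\|/N$. Cauchy–Schwarz gives
$$\|\delta_\pi(s^{\otimes k},\cdot)\|\le\|s\|^kd^{c/2},$$
where $c$ now counts, over all modes, the pairs contained in the free slots. We have $\|s\|^2=O(\sqrt{MN})$. For $k=1,2,3$, the norms $\|W(s^{\otimes k},\cdot)\|$ are thus
$$O(M^{1/4}N^{3/4}),\qquad O(N\sqrt{M/d}),\qquad O\{(MN)^{3/4}\},$$
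and each is $o(N)$. Finally, $\langle W,s^{\otimes4}\rangle=\nu\sum_is_i^4-3\beta\|s\|^4$, and the last term is $O(MN/d)=o(N)$. ∎

The next lemma turns the qualitative conjecture into an expansion with a polynomially small error.

**Lemma S.2.** *Let $E$ be a random spike, $0\le\lambda\le d^{r/4-\delta}$ and $J=\lceil6/\delta\rceil$. Let $f$ be a randomized statistic with $|f|\le1$. If $r\ge3$, assume Conjecture 2.1 and that $f$ is polynomial-time. For all large $d$,*
$$\Big|\mathbb Ef(G+\lambda E)-\sum_{k\le J}\mathbb E[f(G)L_k^E(G)]\Big|\le d^{-1}.$$

**Proof:** A coordinate of a uniform unit vector has $2k$th moment at most $(2k-1)!!\,d^{-k}$. Therefore the odd components $L^E_k$ vanish, and
$$\|L_{2k}^E\|_{L^2}^2\le\frac{\{(2k-1)!!\}^r}{(2k)!}\Big(\frac{\lambda^4}N\Big)^k.\tag{S.8}$$
For $r=2$ the first factor is at most one. Summing over $2k>J$ and applying Cauchy–Schwarz proves that case.

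Let $r\ge3$. Write $\Delta$ for the difference in the statement, and suppose that $|\Delta|>1/d$ infinitely often. Average $f$ over its internal randomness and over a Haar rotation of its input, obtaining an invariant function $\bar f$. Let $P$ be the projection of $\bar f$ onto Hermite degrees at most $J$, and put $q=\bar f-P$. The group $\mathbb U$ is transitive on spikes, so
$$\mathbb E_G\,q(G+\lambda E)=\Delta\qquad\text{for every fixed spike }E.$$

Put $\rho=d^{-\delta/2}$ and define $\mathsf Tq(z)=\mathbb Eq(\rho z+\sqrt{1-\rho^2}\,G')$. This operator multiplies the degree-$k$ component by $\rho^k$.

We can evaluate $\mathsf Tq(z)$ in polynomial time with root mean square error at most $d^{-3}$. Indeed, $\mathsf T\bar f(z)$ is estimated by averaging $d^6$ calls to $f$. The polynomial $\mathsf TP$ has at most $(N+1)^J$ coefficients, which we store as constants.

Consider the test that rejects when this estimate exceeds $d^{-2}$ in absolute value. On input $G$, we have $\|\mathsf Tq\|_{L^2}\le\rho^{J+1}\le d^{-3}$. The test therefore rejects with probability $o(1)$.

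On input $G+(\lambda/\rho)E$, condition on $E$ and write
$$\mathsf Tq(G+\lambda E/\rho)=\mathsf T\{q(\cdot+\lambda E)\}(G).$$
The function $q(\cdot+\lambda E)$ is a function bounded by one minus a polynomial of degree at most $J$. Thus the components of the right side above degree $J$ have total $L^2$ norm at most $d^{-3}$. The remaining polynomial has mean $\Delta$, so its $L^2$ norm exceeds $1/d$. By Lemma S.4(a), its absolute value exceeds $2d^{-2}$ with probability $1-O(d^{-1/J})$.

Both error probabilities tend to zero along the subsequence. Since $\lambda/\rho\le d^{r/4-\delta/2}$, this contradicts Conjecture 2.1. ∎

**Lemma S.3.** *In the setting of (S.4), write $w=w_{j+1}$ and $D_j(X)=Q(w^\top X)-\mathcal K_j(w)$. Let $F$ be uniformly bounded, possibly depending on $j$ and $t$. If $r\ge3$, assume Conjecture 2.1 and a common polynomial time bound for $F$. Uniformly in $j<j^*$ and bounded $t$,*
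$$\mathbb EF(X^{(j+1)})-\mathbb EF(X^{(j)})=\frac\nu{24M}\,\mathbb E(FD_j)(X^{(j)})+o(1/M).$$

**Proof:** Let $B=\Gamma_{j+1}^{1/2}=I+o(1)$ and $X'=Z_j+BG$. Write $\eta B^{-1}w=\lambda a$ with $\lambda>0$ and $\|a\|=1$, so that $\lambda^4/N\asymp1/M$. The slice $G_a=a^\top G$ is standard normal. Adding $\lambda E_{j+1}$ to this slice changes $X'$ into $X^{(j+1)}$. Adding $\lambda E'$ instead, where $E'=G'/\sqrt N$, gives the law of $X^{(j)}$.

Given the first $j$ columns of the Haar matrices, $E=E_{j+1}$ is a random spike in a product subspace of side $d'=d-j$. Let $\Pi$ be the projection onto this subspace, and put $N'=(d')^r$.

An algorithm receiving a tensor of side $d'$ can sample the Haar matrices and $G$, substitute its input for $\Pi G_a$, and return $F(Z_j+BG)$. Lemma S.2 applies to this algorithm with $\delta=1/20$. Its error bound is uniform in $j$ and $t$. Otherwise we could store offending values as constants, along a subsequence with distinct sides $d'$, and contradict that lemma.

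By (S.8), the components $L_k^E$ with $6\le k\le J$ have $L^2$ norm $O(M^{-3/2})$. For $E'$, the odd components vanish and
$$\sum_k\|L_k^{E'}\|_{L^2}^2=(1-\lambda^4/N^2)^{-N/2}.$$
This is a power series in $\lambda^4/N$ with nonnegative coefficients, uniformly bounded at $\lambda^4/N=1/2$. Its terms of order three and higher show that the components of degree at least six have total norm $O(M^{-3/2})$. Consequently
$$\mathbb EF(X^{(j+1)})-\mathbb EF(X^{(j)})=\sum_{k=2,4}\mathbb E\big[F(X')(L_k^E-L_k^{E'})(G_a)\big]+o(1/M),\tag{S.9}$$
where the moments of $E$ are conditional on the first $j$ columns.

For degree two,
$$\|\mathbb EE^{\otimes2}-\mathbb EE'^{\otimes2}\|^2=\|\Pi/N'-I/N\|^2=1/N'-1/N=O\{M/(dN)\}.$$
This term contributes $O(d^{-1/2})=o(1/M)$.

For degree four,
$$\mathbb EE^{\otimes4}=\{d'(d'+2)\}^{-r}\sum_\pi\Pi^{\otimes4}\delta_\pi,\qquad \mathbb EE'^{\otimes4}=N^{-2}\sum_{\pi\text{ constant}}\delta_\pi .$$
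We have $\|\delta_\pi-\Pi^{\otimes4}\delta_\pi\|^2=N^2-N'^2=o(N^2)$. The difference of the two moments is therefore $W/N^2$, up to an error of norm $o(1/N)$. Since $W$ is traceless and $\eta^4/N=1/M$, the right side of (S.9) equals
$$\frac\nu{24M}\,\mathbb E[F(X')Q(w^\top G)]+o(1/M).$$

Lemma S.1(d) and $B\to I$ give $Q(w^\top G)=D_j(X')+o_{L^2}(1)$. In particular, $D_j(X')$ is bounded in $L^2$. Finally, the density of $G_a+\lambda E'$ relative to $G_a$ is $1+O_{L^2}(M^{-1/2})$. Hence $\mathbb E(FD_j)(X')=\mathbb E(FD_j)(X^{(j)})+o(1)$, which proves the lemma. ∎

## S.3 Auxiliary Lemmas

**Lemma S.4.** *The following results are standard.*

*(a) Anti-concentration [20]. If $P$ is a nonzero polynomial of degree at most $J$, then $\mathbb P\{|P(G)|\le\epsilon\|P\|_{L^2}\}\le CJ\epsilon^{1/J}$, where $C$ is absolute.*

*(b) Hypercontractivity [21]. Let the $z_i$ be independent and centered, with $\|z_i\|_{L^4}\le A\|z_i\|_{L^2}$. Every multilinear polynomial $P$ of degree at most three satisfies $\|P(z)\|_{L^4}\le C(A)\|P(z)\|_{L^2}$.*

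*(c) Nualart–Peccati and Peccati–Tudor theorems [22, Chapters 5–6]. Consider a vector of multiple Wiener integrals of fixed orders whose covariance converges. If all nontrivial self-contractions of its kernels tend to zero in norm, the vector converges to a centered normal vector with the limiting covariance.*

*(d) Talagrand's inequality [23, Chapter 4]. If $z$ has independent coordinates in $[-b,b]$ and $f$ is convex and $L$-Lipschitz, then $\mathbb P\{|f(z)-\mathbb Ef(z)|>\epsilon\}\le C\exp\{-c\epsilon^2/(b^2L^2)\}$.*

*(e) Van Trees' inequality [24]. If a smooth scalar parametric family has Fisher information at most $I$ on an interval of length $R$, every randomized estimator has maximal quadratic risk at least $(I+4\pi^2/R^2)^{-1}$ on that interval.*
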